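\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\LL}{\mathscr{L}}

\begin{document}

\title[The optimal decay rate for the generalized KdVBH equation]{Static boundary feedback for the generalized Korteweg-de Vries-Burgers-Huxley equation: the optimal decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best exponential decay rate in $L^2$ that can be obtained for the equation
$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),\quad x\in(0,1),\qquad u(0,t)=0,$$
from a feedback law $u_x(1,t)=-g_1(u(1,t))$, $u_{xx}(1,t)=g_2(u(1,t))$ with $C^1$ functions $g_1,g_2$ vanishing at $0$. Here $\nu,\mu,\alpha,\beta>0$, $\gamma\in(0,1)$ and $\delta\ge1$. No such law reaches the rate $\beta\gamma+\Lambda_*$, even for small data, where $\Lambda_*=\Lambda_*(\nu,\mu)$ is given by a zero of an explicit Wronskian. We construct a single law that gives every smaller rate. It does so for small data when $\nu>0$ is arbitrary, and for all data when $\nu>\beta(1-\gamma)^2/(4\pi^2)$. For nondecreasing laws, the class used by Mohan and Singh, the exact limit in the same sense is $\beta\gamma+\Lambda_1$, where $\Lambda_1$ is the first eigenvalue with a clamped right end. We prove that $\Lambda_*>2\Lambda_1$ for all $\nu$ and $\mu$. The optimal gains at the origin are unique and produce a triple eigenvalue.
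\end{abstract}
\maketitle

\section{Introduction}
Boundary feedback laws for equations of Korteweg-de Vries-Burgers (KdVB) type are usually designed to make the energy decrease. This certifies a decay rate, but does not tell how much faster another law of the same form could be. We answer that question exactly for the problem studied by Mohan and Singh \cite{MS}.

\subsection{The model}
The generalized Korteweg-de Vries-Burgers-Huxley equation is
\begin{equation}\label{pde}
u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),\quad x\in(0,1),\ t>0,
\end{equation}
with $u(\cdot,0)=u_0$. Throughout, $\nu,\mu,\alpha,\beta>0$, $\gamma\in(0,1)$ and $\delta\in[1,\infty)$. If $\delta$ is not an integer, $u^\delta$ means $|u|^\delta$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

\subsection{The boundary control}
A \emph{law} is a map $g=(g_1,g_2)\in C^1(\R;\R^2)$ with $g(0)=0$. It acts through
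\begin{equation}\label{bc}
u(0,t)=0,\qquad u_x(1,t)=-g_1(u(1,t)),\qquad u_{xx}(1,t)=g_2(u(1,t)).
\end{equation}
Its \emph{gains} are $(a,b)=g'(0)$. A \emph{strong solution} is a solution of \eqref{pde}--\eqref{bc} in $W^{1,\infty}_{loc}([0,\infty);L^2)\cap L^\infty_{loc}([0,\infty);H^3)$.

We say that $g$ has the \emph{local rate} $\zeta>0$ if there are $M,R>0$ such that each $u_0\in H^3(0,1)$ satisfying \eqref{bc} and $\|u_0\|\le R$ has a strong solution with
\begin{equation}\label{rate}
\|u(t)\|\le Me^{-\zeta t}\|u_0\|,\qquad t\ge0.
\end{equation}
The rate is \emph{global} if one can take $R=\infty$.

Laws of the form \eqref{bc} were used for the KdVB equation by Liu and Krstic \cite{LK} and by Balogh and Krstic \cite{BK}. For \eqref{pde} with $\delta=1,2$, \cite[Theorem 3.1]{MS} gives nondecreasing laws with the global rate $\nu-\frac\beta4(1-\gamma)^2$, provided this number is positive. Other exponents are treated there for larger $\nu$, and the speeds of several laws are compared numerically.

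The closest limitation result known to us concerns a second order equation. Smyshlyaev, Meurer and Krstic \cite{SMK} bound the rate of radiation feedback for the Burgers equation linearized at a shock profile. By contrast, feedback that uses the whole state gives arbitrarily large local rates for the KdV equation \cite{CC}.

\subsection{Difficulties, approaches and novelties}
Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of $\mu\partial_x^3-\nu\partial_x^2$ under the conditions $w(0)=w(1)=w_x(1)=0$. Theorem \ref{main} shows that the supremum of the local rates is $\beta\gamma+\Lambda_1$ over nondecreasing laws and $\beta\gamma+\Lambda_*$ over all laws. The number $\Lambda_*$ is explicitly characterized and satisfies
$$2\pi^2\nu<2\Lambda_1<\Lambda_*<\Lambda_2<62\nu+487\mu .$$
Neither supremum is attained. Both are also the suprema of the global rates when
\begin{equation}\label{visc}
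\nu>\frac{\beta(1-\gamma)^2}{4\pi^2}.
\end{equation}
This condition is weaker by a factor $\pi^2$ than that of \cite[Theorem 3.1]{MS}, and it suffices for every $\alpha$ and $\delta$. We do not claim that it is necessary. Nonsmooth, time-dependent and dynamic laws are not covered.

The main difficulty is to maximize the smallest real part of the spectrum over all gains. The operator is not self-adjoint, and the function to be maximized is not smooth. We expand the characteristic function in partial fractions whose residues change sign at most once. This reduces the problem to three inequalities between the first three modes, which we verify for all values of $\nu/\mu$.

For $\nu=0$ the underlying spectral problem is the uniform cubic string, and our expansions are those of its two Weyl functions; see Lundmark and Szmigielski \cite{LS}. Multiple roots are known to be optimal for certain polynomial families \cite{BGMO} and dominant for certain delay equations \cite{BMN}. Those results suggest looking for a triple root, but they do not apply to our characteristic function.

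A second difficulty is that the optimal gain $a$ is smaller than $-\nu/\mu$, so it has the opposite sign to the gains of the energy method. We join the optimal gains to a dissipative law along a path of stable gains, traversed slowly in the variable $\log|u(1,t)|$. This is a form of gain scheduling \cite{RS}. Well-posedness for all $\delta$ and $\nu$ comes from Kato's exponential weight \cite{Ka}.

\subsection{Organization of the paper}
Section \ref{sec2} treats well-posedness and linearization. Section \ref{sec3} solves the optimization problem and proves the main theorem. Section \ref{sec4} contains numerical values and two comparisons. The spectral inequalities are proved in Appendix \ref{app}.

\section{Well-posedness}\label{sec2}
Put $\Phi(s)=s\,s^\delta/(\delta+1)$ and $f(s)=s(1-s^\delta)(s^\delta-\gamma)$. The closed loop is $u_t+\A u=0$, where
$$\A u=\mu u_{xxx}-\nu u_{xx}+\alpha\Phi(u)_x-\beta f(u)$$
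and $D(\A)$ is the set of $u\in H^3(0,1)$ satisfying \eqref{bc}.

Let $(v,w)_\kappa=\int_0^1e^{\kappa x}vw\,dx$, with norm $\|\cdot\|_\kappa$. If $w\in H^3$ and $w(0)=0$, integration by parts gives
\begin{align}\label{ibp}
(\mu w_{xxx}-\nu w_{xx},w)_\kappa={}&\Big(\nu+\frac{3\mu\kappa}2\Big)\|w_x\|_\kappa^2-\frac{\kappa^2(\nu+\mu\kappa)}2\|w\|_\kappa^2+\frac\mu2w_x(0)^2\\
&+e^\kappa\Big[\mu ww_{xx}-\frac\mu2w_x^2-(\nu+\mu\kappa)ww_x+\frac{\kappa(\nu+\mu\kappa)}2w^2\Big]_{x=1}.\nonumber
\end{align}
For such $w$ we also use Agmon's inequality $\max w^2\le2\|w\|\|w_x\|$.

\subsection{Existence and uniqueness}
\begin{lemma}\label{mono}
Let $\kappa=\alpha^2/(3\beta\mu)$. For every law there is $C$ such that
\begin{equation}\label{monoeq}
(\A u-\A v,u-v)_\kappa\ge\frac\nu2\|u_x-v_x\|_\kappa^2-C\|u-v\|_\kappa^2
\end{equation}
for all $u,v\in D(\A)$ with $|u(1)|,|v(1)|\le1$. The last restriction can be dropped if
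\begin{equation}\label{growth}
|g_1'(s)|\le C_0,\qquad \mu g_2'(s)\ge\alpha|s|^\delta-C_0\qquad(s\in\R).
\end{equation}
\end{lemma}
\begin{proof}
Let $w=u-v$ and $m=(\int_0^1|v+\theta w|^{2\delta}d\theta)^{1/2}$. Then $|\Phi(u)-\Phi(v)|\le m|w|$. Since $-f'(s)\ge|s|^{2\delta}-C$, we also have $-(f(u)-f(v))w\ge(m^2-C)w^2$.

Integrate the convective term by parts. Apart from the weight, its interior part is bounded by
$$\alpha m|w||w_x+\kappa w|\le\beta m^2w^2+\frac{\alpha^2}{2\beta}(w_x^2+\kappa^2w^2).$$
The reaction term absorbs $\beta m^2w^2$. Identity \eqref{ibp} absorbs the gradient term, because $\alpha^2/(2\beta)=3\mu\kappa/2$.

In both cases of the lemma, we have at $x=1$
$$|w_x|\le C|w|,\qquad \mu ww_{xx}+\alpha(\Phi(u)-\Phi(v))w\ge-Cw^2.$$
The boundary terms are thus at least $-Cw(1)^2$, and Agmon's inequality gives \eqref{monoeq}.
\end{proof}

\begin{theorem}\label{wp}
If the law satisfies \eqref{growth}, each $u_0\in D(\A)$ has a unique strong solution.
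\end{theorem}
\begin{proof}
Fix $h\in L^2$ and a large $\lambda$. For $v\in C^1[0,1]$, let $\mathcal Tv$ be the solution $u$ of
\begin{gather*}
\lambda u+\mu u_{xxx}-\nu u_{xx}=h-\alpha\Phi(v)_x+\beta f(v),\\
u(0)=0,\qquad u_x(1)=-g_1(v(1)),\qquad u_{xx}(1)=g_2(v(1)).
\end{gather*}
This linear problem is uniquely solvable, by \eqref{ibp} with $\kappa=0$ and the Fredholm alternative. The map $\mathcal T$ is continuous and compact on $C^1[0,1]$.

If $u=\theta\mathcal Tu$ with $0<\theta\le1$, then $u$ solves $\lambda u+\A u=h$ with $\alpha,\beta,g,h$ multiplied by $\theta$. The proof of Lemma \ref{mono} applies with the same $\kappa$ and with $C$ independent of $\theta$. Taking $v=0$ bounds $u$ in $H^1$. Then $u_x(1)$, $u_{xx}(1)$ and $\|\mu u_{xxx}-\nu u_{xx}\|$ are bounded, so $u$ is bounded in $H^3$. By Schaefer's fixed point theorem, $\lambda+\A$ is onto.

Thus $\A+C$ is maximal monotone for $(\cdot,\cdot)_\kappa$. For such operators and $u_0\in D(\A)$, the K\=omura--Kato theorem \cite[\S4.1]{Ba} gives a unique locally Lipschitz $u:[0,\infty)\to L^2$ with $u(0)=u_0$ and $u_t+\A u=0$ almost everywhere. Since $\|\A u(t)\|$ is locally bounded, the estimate above shows that $\|u(t)\|_{H^3}$ is too.
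\end{proof}

\begin{remark}
We do not use the abstract surjectivity result \cite[Theorem 2.3]{MS}, which needs a further hypothesis. The Riesz map of $Y=H^1$, restricted to $X=H^2$, satisfies its assumptions and is not onto $Y^*$.
\end{remark}

\subsection{Linearization}
Let $\LL_{a,b}=\mu\partial_x^3-\nu\partial_x^2$, with domain
$$\{w\in H^3:\ w(0)=0,\ w_x(1)=-aw(1),\ w_{xx}(1)=bw(1)\}.$$

\begin{lemma}\label{semi}
The operator $-\LL_{a,b}$ generates a semigroup $S_{a,b}(t)$ on $L^2$, and
$$\lim_{t\to\infty}t^{-1}\log\|S_{a,b}(t)\|=-\inf\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }\LL_{a,b}\}.$$
On a compact set of gains where this infimum is positive, $\|S_{a,b}(t)\|\to0$ uniformly as $t\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{ibp}, $(\LL_{a,b}w,w)\ge\frac\nu2\|w_x\|^2-C\|w\|^2$, locally uniformly in $(a,b)$. The Fredholm alternative and the Lumer--Phillips theorem give the semigroup, with $\|S_{a,b}(t)\|\le e^{Ct}$.

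Orbits with bounded data are bounded in $L^2(0,T;H^1)\cap H^1(0,T;H^{-2})$, hence relatively compact in $L^2(0,T;L^2)$. Since $\|S_{a,b}(T)w\|^2\le C_T\int_0^T\|S_{a,b}(t)w\|^2dt$, the operator $S_{a,b}(T)$ is compact. For compact semigroups the growth bound equals the spectral bound \cite[Chapter IV]{EN}, which is the first assertion.

Let $w$ and $\tilde w$ be the orbits of one datum in $C_c^\infty(0,1)$ for the gains $(a,b)$ and $(\tilde a,\tilde b)$. Then \eqref{ibp} gives
$$\frac d{dt}\|w-\tilde w\|^2\le C\|w-\tilde w\|^2+C\big(|a-\tilde a|^2+|b-\tilde b|^2\big)\tilde w(1,t)^2.$$
So $S_{a,b}(t)$ is continuous in $(a,b)$ in operator norm. An inequality $\|S_{a,b}(t_0)\|<\frac12$ therefore persists for nearby gains, and a finite covering proves the second assertion.
\end{proof}

\begin{lemma}\label{lin}
Let $u^n$ be strong solutions for laws $g^n$, with $0<R_n=\|u^n(0)\|\to0$. Suppose that
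\begin{equation}\label{H1}
\sup_{t\le T}\|u^n\|^2+\int_0^T\Big(\|u^n_x\|^2+\|u^n\|_{L^{2\delta+2}}^{2\delta+2}+|u^n(1,t)|^{2\delta+2}\Big)dt\le CR_n^2.
\end{equation}
Suppose also that $|g^n(s)|\le C(|s|+|s|^{2\delta+1})$ at the values $s=u^n(1,t)$, $t\le T$, and that $g^n(R_ns)/R_n\to(as,bs)$ locally uniformly. Then, along a subsequence, $u^n(0)/R_n\rightharpoonup v_0$ in $L^2$ and
$$u^n/R_n\to e^{-\beta\gamma t}S_{a,b}(t)v_0\quad\text{in }L^2(0,T;L^2).$$
\end{lemma}
\begin{proof}
Let $v^n=u^n/R_n$. We have $|s|^{\delta+1}+|s|^{2\delta+1}\le2(s^2+|s|^{2\delta+2})$. So by \eqref{H1}, the functions $\Phi(u^n)$ and $f(u^n)+\gamma u^n$, and the traces $\Phi(u^n(1,\cdot))$ and $|u^n(1,\cdot)|^{2\delta+1}$, are $O(R_n^2)$ in $L^1$.

Hence $v^n$ is bounded in $L^2(0,T;H^1)$ and $v^n_t$ is bounded in $L^1(0,T;H^{-2})$. Such sequences are relatively compact in $L^2(0,T;L^2)$ \cite[Corollary 4]{Si}. Pass to a subsequence with $v^n\to v$ and $v^n(0)\rightharpoonup v_0$. Agmon's inequality gives $v^n(1,\cdot)\to v(1,\cdot)$ in $L^2(0,T)$. Dominated convergence, with majorants that converge in $L^1$, then gives
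$$g^n(u^n(1,\cdot))/R_n\to(a,b)\,v(1,\cdot)\quad\text{in }L^1(0,T).$$

For $\phi\in H^3$ with $\phi(0)=\phi_x(0)=0$, every strong solution satisfies
\begin{align*}
\frac d{dt}(u,\phi)={}&(u,\mu\phi_{xxx}+\nu\phi_{xx})+\alpha(\Phi(u),\phi_x)+\beta(f(u),\phi)\\
&-\big[g_1(u)(\nu\phi+\mu\phi_x)+\mu g_2(u)\phi+u(\nu\phi_x+\mu\phi_{xx})+\alpha\Phi(u)\phi\big]_{x=1}.
\end{align*}
Divide by $R_n$, integrate in time and pass to the limit. For $\phi\in D(\LL_{a,b}^*)$ the boundary terms cancel, and
$$(v(t),\phi)=(v_0,\phi)-\int_0^t(v,(\LL_{a,b}^*+\beta\gamma)\phi)\,ds\quad\text{for almost every }t.$$
So for large $\lambda$, the function $y=(\lambda+\LL_{a,b})^{-1}v$ is a strong solution of $y_t+(\LL_{a,b}+\beta\gamma)y=0$ with datum $(\lambda+\LL_{a,b})^{-1}v_0$. This identifies $v$.
\end{proof}

\section{Stabilization}\label{sec3}
Let $\rho=\nu/\mu$, and let $K(y,z)$ solve, in the variable $y$,
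$$K'''+\rho K''+zK=0,\qquad K(0)=K'(0)=0,\quad K''(0)=1.$$
Define the entire functions $K_i(z)=\partial_y^iK(1,z)$ for $i=0,1,2$, and put
\begin{equation}\label{F}
F_{p,q}=K_2+pK_1+qK_0,\qquad p=a+\rho,\quad q=b+\rho a.
\end{equation}
The function $w(x)=(K''+pK'+qK)(1-x,z)$ solves $\mu w_{xxx}-\nu w_{xx}=\mu zw$, with $(w,w_x,w_{xx})(1)=(1,-a,b)$. Hence the eigenvalues of $\LL_{a,b}$ are the numbers $\mu z$ with $F_{p,q}(z)=0$. At a multiple zero, $w$ and $\partial_zw$ span a Jordan block. In the same way $\Lambda_m=\mu z_m$, where $z_1<z_2<\cdots$ are the zeros of $K_0$ (see Lemma \ref{spec}).

\begin{theorem}\label{main}
The Wronskian $\det\big(K_i^{(j)}(z)\big)_{0\le i,j\le2}$ has exactly one zero $z_*$ in $(z_1,z_2)$. The number $\Lambda_*=\mu z_*$ satisfies $2\pi^2\nu<2\Lambda_1<\Lambda_*<\Lambda_2<62\nu+487\mu$, and the following hold.
\begin{enumerate}
\item[(i)] If a law has the local rate $\zeta$, then $\zeta<\beta\gamma+\Lambda_*$. If in addition $g_1'(0)\ge-\nu/\mu$, in particular if $g_1$ is nondecreasing, then $\zeta<\beta\gamma+\Lambda_1$.
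\item[(ii)] There is one law, satisfying \eqref{growth}, that has every local rate $\zeta<\beta\gamma+\Lambda_*$. Under \eqref{visc} it can be chosen so that all these rates are global.
\item[(iii)] For each $\zeta<\beta\gamma+\Lambda_1$ there is a nondecreasing law, satisfying \eqref{growth}, with the local rate $\zeta$. Under \eqref{visc} it can be chosen so that the rate is global.
\end{enumerate}
\end{theorem}

\subsection{The optimal gains}
This subsection is valid for every $\rho\ge0$. Its quantitative input is the following lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{spec}
The zeros $z_m$ of $K_0$ are positive and simple, with $z_1>\pi^2\rho$ and $2z_1<z_2<62\rho+487$. On a sequence of circles centred at $0$ with radii tending to infinity, $|K_i/K_0|\le C|z|^{i/3}$. Put
$$r_m=\frac{K_1(z_m)}{K_0'(z_m)},\qquad\tau_m=\frac{K_2(z_m)}{K_1(z_m)},\qquad w_{mn}=(\tau_n-\tau_m)(z_n-z_m).$$
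Then $r_m\ge z_m$ and $0<\tau_1<\tau_2<\cdots$. As $m\to\infty$, $r_m\asymp z_m\asymp m^3$ and $\tau_m\asymp m$. Moreover,
\begin{gather}
z_3-z_2\ge z_2-z_1,\label{I1}\\
r_2w_{23}>r_1w_{13},\label{I2}\\
\frac{r_3(\tau_3-\tau_2)}{(z_3-z_2)^2}>\frac{r_1(\tau_2-\tau_1)}{(z_2-z_1)^2},\label{I3}\\
\sum_{m\ge2}\frac{r_m}{(z_m-2z_1)^3}<\frac{r_1}{z_1^3}.\label{I4}
\end{gather}
\end{lemma}

Write $F=F_{p,q}$. The residue of $F/K_0$ at $z_m$ is $r_m(\tau_m+p)$. Integration over the circles gives two rules for polynomials $P$ and $Q$:
\begin{itemize}
\item If $\deg P<\deg Q$, then $FP/(K_0Q)$ is the sum of its principal parts.
\item If $\deg P\le\deg Q-2$, then its residues add up to zero.
\end{itemize}
All the resulting series converge absolutely. In particular,
\begin{equation}\label{pf}
\frac{F(z)}{K_0(z)}=\frac{F(0)}{K_0(0)}+\sum_mr_m(\tau_m+p)\Big(\frac1{z-z_m}+\frac1{z_m}\Big).
\end{equation}
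The same formula holds for $K_1/K_0$, with residues $r_m$. Since $\sum r_m/z_m=\infty$, both quotients tend to $+\infty$ as $z\to-\infty$, uniformly for bounded $(p,q)$. Note also that $K_0>0$ on $(-\infty,z_1)$, and that $F$ has a zero in $(z_m,z_{m+1})$ for large $m$. The function to be maximized is
$$Z(p,q)=\inf\{\operatorname{Re}z:\ F_{p,q}(z)=0\}.$$

\begin{lemma}\label{zeros}
For $\lambda\in\mathbb C$ let $Q_\lambda(z)=(z-\lambda)(z-\bar\lambda)$.
\begin{enumerate}
\item[(a)] There is exactly one real pair $(p,q)=(p_\lambda,q_\lambda)$ for which $F/Q_\lambda$ is entire, and it depends continuously on $\lambda$.
\item[(b)] If $K_0(\lambda)\ne0$, then for this pair
\begin{equation}\label{sumrule}
\sum_m\frac{r_m(\tau_m+p)}{Q_\lambda(z_m)}=0.
\end{equation}
The zeros of $F/Q_\lambda$ then lie in $[z_1,\infty)$, and those in $(z_1,z_2)$ are simple.
\item[(c)] For bounded $(p,q)$, the zeros of $F$ in any fixed left half-plane are bounded. Thus $Z$ is a minimum and is continuous.
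\item[(d)] If $p\ge-\tau_1$, then $Z(p,q)>0$ if and only if $F(0)>0$. If $p>-\tau_1$, then $Z(p,q)<z_1$, and $Z(p,q)\to z_1$ as $q\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The conditions are $\operatorname{Re}F(\lambda)=0$ and $(F(\lambda)-F(\bar\lambda))/(\lambda-\bar\lambda)=0$, the latter read as $F'(\lambda)=0$ for real $\lambda$. They form a real linear system for $(p,q)$ with continuous coefficients. By the expansion of $K_1/K_0$, its determinant is, up to sign,
$$\sum_m r_m\Big|\frac{K_0(\lambda)}{\lambda-z_m}\Big|^2.$$
This is positive for every $\lambda$, including $\lambda=z_m$.

(b) The second rule gives \eqref{sumrule}. Let $j$ be the first index with $\tau_j+p\ge0$. By the first rule,
$$\frac{F(z)(z-z_j)}{K_0(z)Q_\lambda(z)}=\sum_m\frac{r_m(\tau_m+p)(z_m-z_j)}{Q_\lambda(z_m)}\,\frac1{z-z_m}.$$
The coefficients are nonnegative and not all zero. So the sum has no zero outside $[z_1,\infty)$, and its derivative is negative on $(z_1,z_2)$.

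(c) Real zeros are bounded below by \eqref{pf}. A nonreal zero $\lambda$ satisfies \eqref{sumrule}. If $p$ is bounded and $|\lambda|\to\infty$, then $|\lambda|^2$ times the sum in \eqref{sumrule} tends to $+\infty$, by Fatou's lemma and because only boundedly many terms are negative. So nonreal zeros are bounded. Continuity follows from Hurwitz's theorem.

(d) The residues in \eqref{pf} are now nonnegative. So all zeros are real, and $F/K_0$ decreases strictly from $+\infty$ on $(-\infty,z_1)$. If $p>-\tau_1$, it tends to $-\infty$ at $z_1$. Finally, $q$ enters $F/K_0$ as an additive constant.
\end{proof}

\begin{theorem}\label{opt}
There is exactly one point $z_*\in(z_1,z_2)$ at which some $F_{p,q}$ vanishes to order at least three. It satisfies $z_*>2z_1$, and
$$\max_{(p,q)\in\R^2}Z(p,q)=z_*.$$
The maximum is attained only at $(p_{z_*},q_{z_*})$.
\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{Three zeros on a vertical line.}
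For $\xi\in(z_1,z_2)$ and $s\ge0$, put $\lambda=\xi+i\sqrt s$ and
$$c_m=\frac{r_m}{(z_m-\xi)Q_\lambda(z_m)},\qquad\Delta(\xi,s)=\sum_{m<n}w_{mn}c_mc_n.$$
Here $c_1<0<c_m$ for $m\ge2$, and $\Delta$ is smooth. For $j\le1$ let
$$A_j=\sum_mc_m(z_m-\xi)^j,\qquad B_j=\sum_mc_m(\tau_m+p)(z_m-\xi)^j.$$
For any $p$ we have $\Delta=A_0B_1-A_1B_0$ and $A_1>0$.

Take $(p,q)=(p_\lambda,q_\lambda)$. Then $B_1=0$ by \eqref{sumrule}, and the first rule shows that $F/(K_0Q_\lambda)$ takes the value $-B_0$ at $\xi$. Therefore
\begin{equation}\label{crit}
\text{some }F_{p,q}\text{ is divisible by }(z-\xi)Q_\lambda(z)\iff\Delta(\xi,s)=0.
\end{equation}

\textbf{Step 2:} \emph{The triple zero.}
We may also write
$$\Delta=A_0\sum_{m\ge2}c_mw_{1m}-\sum_{m\ge2}c_m(\tau_m-\tau_1)\sum_{m\ge2}c_m(z_m-z_1).$$
At $(\xi,s)=(2z_1,0)$ we have $A_0<0$ by \eqref{I4}, so $\Delta<0$. As $\xi\uparrow z_2$,
$$\frac{\Delta(\xi,0)}{c_2}\to\sum_{n\ge3}\frac{r_n(\tau_n-\tau_2)}{(z_n-z_2)^2}-\frac{r_1(\tau_2-\tau_1)}{(z_2-z_1)^2},$$
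which is positive by \eqref{I3}. Hence $\Delta(\cdot,0)$ vanishes somewhere in $(2z_1,z_2)$.

Let $\xi\in(z_1,z_2)$ be any zero of $\Delta(\cdot,0)$. Take $(p,q)=(p_\xi,q_\xi)$ and $H(z)=F(z)/(K_0(z)(z-\xi)^3)$. Let $j$ be the first index $\ge2$ with $\tau_j+p\ge0$. By the first rule,
$$H(z)(z-z_1)(z-z_j)=\sum_{m\ge2}\frac{c_m(\tau_m+p)(z_m-z_1)(z_m-z_j)}{z-z_m}.$$
The numerators are nonnegative and not all zero. So all zeros of $F$ other than $\xi$ lie in $[z_2,\infty)$, which gives $Z(p_\xi,q_\xi)=\xi$. The sum is negative at $z=\xi$, which gives $H(\xi)>0$.

The first rule also gives $H(\xi)=-B_{-1}$. Differentiate $\Delta=A_0B_1-A_1B_0$ with $p$ fixed, and use $B_0=B_1=0$, to get
$$\partial_\xi\Delta(\xi,0)=-3A_1B_{-1}=3A_1H(\xi)>0.$$
Every zero is crossed upwards, so there is only one. We call it $z_*$.

\textbf{Step 3:} \emph{If $s>0$ and $\Delta(\xi,s)=0$, then $\partial_s\Delta(\xi,s)>0$.}
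Let $\ell_m=|z_m-\xi|$, $h_m=1/(\ell_m^2+s)$ and $e_m=|c_m|=r_mh_m/\ell_m$. Then $\partial_se_m=-h_me_m$. For $n\ge2$ put
$$E=e_1\sum_{k\ge2}w_{1k}e_k,\qquad P_n=\frac{e_1w_{1n}e_n}E,\qquad\varrho_n=\sum_{2\le m<n}\frac{w_{mn}e_m}{w_{1n}e_1}.$$
We have $\sum P_n=1$, and $\Delta=0$ means $\sum P_n\varrho_n=1$. The sequence $\varrho_n$ starts at $\varrho_2=0$. It is increasing, because $(\tau_n-\tau_m)/(\tau_n-\tau_1)$ and $(z_n-z_m)/(z_n-z_1)$ increase with $n$. Since $h_m\le h_2$ for $m\ge2$, differentiation gives
$$E^{-1}\partial_s\Delta\ge h_1-h_2+\sum_{n\ge2}P_n(1-\varrho_n)h_n.$$
The sequences $1-\varrho_n$ and $\min(h_n,h_3)$ are nonincreasing, and the first has mean zero for the weights $P_n$. By Chebyshev's sum inequality their product has nonnegative mean. Thus
$$E^{-1}\partial_s\Delta\ge h_1-h_2+P_2(h_2-h_3)=h_1-h_3-(1-P_2)(h_2-h_3).$$
This is positive if $\ell_1\le\ell_2$.

Suppose $\ell_1>\ell_2$. From $1=\sum P_n\varrho_n\ge(1-P_2)\varrho_3$ and \eqref{I2}, we get $1-P_2<\ell_2h_1/(\ell_1h_2)$. Therefore
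$$E^{-1}\partial_s\Delta>h_1h_3\Big[\ell_3^2-\ell_1^2-\frac{\ell_2}{\ell_1}(\ell_3^2-\ell_2^2)\Big]=h_1h_3\,\frac{\ell_1-\ell_2}{\ell_1}\,(\ell_3^2-\ell_1^2-\ell_1\ell_2-\ell_2^2).$$
This is positive because $\ell_3>\ell_1+\ell_2$, by \eqref{I1}.

\textbf{Step 4:} \emph{A maximizer exists and has at least three leading zeros.}
If $|(p,q)|\to\infty$, then along a subsequence $F_{p,q}/|(p,q)|$ tends to a nonzero real combination of $K_0$ and $K_1$. Each such combination has a zero in $(-\infty,z_1]$, because $K_1/K_0$ maps $(-\infty,z_1)$ onto $\R$. So $\limsup Z\le z_1$ at infinity. By Step 2 and continuity, $Z$ attains a maximum $\xi\ge z_*$ at some $(p,q)$.

Let $n$ be the number of zeros of $F$ on the line $\operatorname{Re}z=\xi$, counted with multiplicity. By Lemma \ref{zeros}(c), the other zeros stay to the right of this line under small changes of $(p,q)$. So no small change can move all $n$ zeros to the right.

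If $n=1$, the zero is $\xi$. The implicit function theorem lets us move it to the right, since $K_0(\xi)$ and $K_1(\xi)$ are not both zero. If $n=2$, the zeros are $\lambda,\bar\lambda$, possibly equal, and $(p_{\lambda+\varepsilon},q_{\lambda+\varepsilon})$ moves them to the right. Hence $n\ge3$. By Lemma \ref{zeros}(b) there is at most one nonreal pair. So $F$ is divisible by $(z-\xi)Q_\lambda(z)$ for some $\lambda=\xi+i\sqrt s$ with $s\ge0$.

\textbf{Step 5:} \emph{Identification of the maximizer.}
Suppose first that $\xi\ge z_2$. Then $F(z_1)F(z_2)\ge0$. Since $F(z_m)=r_m(\tau_m+p)K_0'(z_m)$ and $K_0'(z_1)K_0'(z_2)<0$, this means $\tau_1\le-p\le\tau_2$. In particular $\xi\ne z_3$.

The function $F/(K_0Q_\lambda)$ has no pole at $\xi$, so the second rule gives
$$\sum_{z_m\ne\xi}\frac{r_m(\tau_m+p)}{Q_\lambda(z_m)}=0.$$
Only the first term can be negative. It follows that
$$\frac{r_3(\tau_3-\tau_2)}{r_1(\tau_2-\tau_1)}\le\frac{Q_\lambda(z_3)}{Q_\lambda(z_1)}\le\Big(\frac{z_3-z_2}{z_2-z_1}\Big)^2,$$
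where the last inequality uses $\xi\ge z_2$ and \eqref{I1}. This contradicts \eqref{I3}.

Thus $\xi\in(z_1,z_2)$, and $\Delta(\xi,s)=0$ by \eqref{crit}. Suppose $s>0$. Then $n=3$ by Lemma \ref{zeros}(b). By Step 3 and the implicit function theorem, $\Delta$ has zeros $(\xi',s')$ arbitrarily close to $(\xi,s)$ with $\xi'>\xi$. By \eqref{crit} and Lemma \ref{zeros}(a), a small change of $(p,q)$ then moves all three zeros to the right, which is impossible.

So $s=0$ and $\xi=z_*$. Lemma \ref{zeros}(a) gives $(p,q)=(p_{z_*},q_{z_*})$.
\end{proof}

Let $(a_*,b_*)$ be the gains that correspond to $(p_{z_*},q_{z_*})$ under \eqref{F}.

\begin{lemma}\label{path}
For each $b_0>0$, the gains $(a_*,b_*)$ and $(0,b_0)$ are joined by a smooth path on which $Z>0$.
\end{lemma}
\begin{proof}
Follow $(p_\xi,q_\xi)$ as $\xi$ decreases from $z_*$ to $z_1$. On this arc $Z\ge z_1$, by Lemma \ref{zeros}(b) and continuity. At its end $F(z_1)=0$, so $p=-\tau_1$. By Lemma \ref{zeros}(d), this end lies in the convex set $\{p\ge-\tau_1,\ F_{p,q}(0)>0\}$, and $Z>0$ on that set.

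The set also contains $(p,q)=(\rho,b_0)$. Indeed, there $F(0)=v(1)$, where $v'''+\rho v''=0$ and $(v,v',v'')(0)=(1,0,b_0)$, so that $v\ge1$. A segment completes the path. It can be smoothed because $\{Z>0\}$ is open.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
By the proof of Lemma \ref{zeros}(a), the Wronskian of $K_0$ and $K_1$ has no real zero. So the Wronskian of $K_0,K_1,K_2$ vanishes at a real point exactly when some $F_{p,q}$ vanishes there to order at least three. The statements about $z_*$ and $\Lambda_*$ now follow from Theorem \ref{opt} and Lemma \ref{spec}.

\textbf{Step 1:} \emph{No law is faster.}
Let $g$ have the local rate $\zeta$ and gains $(a,b)$. Fix $T>0$ and $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$. Let $u$ be a strong solution satisfying \eqref{rate} with $u_0=\varepsilon\phi$. Note that $\|\A u_0\|\le C\varepsilon$.

As long as $|u(1,t)|\le1$, Lemma \ref{mono} applies. Comparing $u$ with the constant function $u_0$, and then $u(\cdot+h)$ with $u$, we get
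$$\|u(t+h)-u(t)\|_\kappa\le e^{Ct}\|u(h)-u_0\|_\kappa\le he^{C(t+h)}\|\A u_0\|_\kappa.$$
So $\|u_t\|+\|u\|\le C_T\varepsilon$ for $t\le T$. Then \eqref{monoeq} with $v=0$ gives $\max|u|\le\|u_x\|\le C_T\varepsilon$. By continuity, these bounds hold on all of $[0,T]$ when $\varepsilon$ is small.

Lemma \ref{lin} therefore applies as $\varepsilon\to0$. Since $T$ is arbitrary, it yields
$$\|S_{a,b}(t)\phi\|\le Me^{-(\zeta-\beta\gamma)t},\qquad t\ge0.$$
By density the same bound holds for $\|S_{a,b}(t)\|$. Hence $\zeta-\beta\gamma\le\mu Z(p,q)\le\Lambda_*$. Equality throughout would force $(a,b)=(a_*,b_*)$. The Jordan block would then give $\|S_{a,b}(t)\|\ge cte^{-\Lambda_*t}$ for large $t$, a contradiction. If $a\ge-\rho$, then $p\ge0>-\tau_1$, and $Z(p,q)<z_1$ by Lemma \ref{zeros}(d). This proves (i).

\textbf{Step 2:} \emph{Construction of the law.}
For $\eta>0$ we start from the law of \cite[Remark 1.1]{MS}, which is modelled on \cite{LK}:
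$$g^0(s)=\Big(0,\ \frac1\mu\Big(\eta+\frac{\alpha^2|s|^{2\delta}}{\eta(\delta+2)^2}\Big)s\Big).$$
By Lemma \ref{path} there is a smooth path of gains $\mathbf k:\R\to\R^2$ on which $Z>0$, equal to $(a_*,b_*)$ on $(-\infty,-2]$ and to $(0,\eta/\mu)$ on $[-1,\infty)$. For integers $N\ge1$ define $g^N(0)=0$ and
\begin{equation}\label{law}
g^N(s)=g^0(s)+\big(\mathbf k(N^{-1}\log|s|)-\mathbf k(0)\big)s.
\end{equation}
The added term is smooth, Lipschitz uniformly in $N$, and supported in $|s|\le e^{-N}$. So $g^N$ satisfies \eqref{growth}, and Theorem \ref{wp} applies. Its gains are $(a_*,b_*)$.

By \eqref{ibp} with $\kappa=0$, strong solutions satisfy
$$\frac12\frac d{dt}\|u\|^2+\nu\|u_x\|^2+\mathcal B(u(1,t))\le\beta(f(u),u),$$
where $\mathcal B(s)=\mu sg_2+\nu sg_1-\frac\mu2g_1^2+\frac\alpha{\delta+2}s^2s^\delta$. For the law $g^N$,
$$\mathcal B(s)\ge\frac\eta2s^2+\frac{\alpha^2|s|^{2\delta+2}}{2\eta(\delta+2)^2}-C\min(s^2,e^{-2N}).$$
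Using $sf(s)\le Cs^2-\frac12|s|^{2\delta+2}$ and Agmon's inequality, we get, uniformly in $N$,
\begin{equation}\label{E1}
\frac d{dt}\|u\|^2+c\Big(\|u_x\|^2+\|u\|_{L^{2\delta+2}}^{2\delta+2}+|u(1,t)|^{2\delta+2}\Big)\le C\|u\|^2.
\end{equation}
This gives \eqref{H1}. It also gives, with $C_1$ independent of $N$ and of $T\ge1$,
\begin{equation}\label{avg}
\|u(T)\|^2\le C_1\int_{T-1}^T\|u(t)\|^2dt.
\end{equation}

The infimum of $(\nu\|w_x\|^2+\frac\eta2w(1)^2)/\|w\|^2$ over $w(0)=0$ is a Robin eigenvalue, which tends to $\pi^2\nu$ as $\eta\to\infty$. Also $sf(s)\le\frac14(1-\gamma)^2s^2$. So under \eqref{visc} we can fix $\eta$ so large that, for some $\zeta_0>0$ and all $N$,
\begin{equation}\label{E2}
\frac d{dt}\|u\|^2\le-2\zeta_0\|u\|^2+Ce^{-2N}.
\end{equation}

\textbf{Step 3:} \emph{Local rates.}
Fix $N$ and $0<\zeta<\beta\gamma+\Lambda_*$. By Lemma \ref{semi} and Theorem \ref{opt} there is $T\ge1$ with
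$$C_1\int_{T-1}^Te^{-2\beta\gamma t}\|S_{a_*,b_*}(t)\|^2dt<e^{-2\zeta T}.$$
Then there is $R>0$ such that $\|u(T)\|\le e^{-\zeta T}\|u_0\|$ whenever $\|u_0\|\le R$. Otherwise a sequence of counterexamples with data tending to zero would contradict Lemma \ref{lin} and \eqref{avg}. Iteration and \eqref{E1} give the local rate $\zeta$.

\textbf{Step 4:} \emph{Global rates.}
Assume \eqref{visc}. By Lemma \ref{semi} we can choose $T\ge1$ with
$$e^{-2\zeta_0T}<\frac14,\qquad\sup_\theta\,C_1\int_{T-1}^T\|S_{\mathbf k(\theta)}(t)\|^2dt<\frac14.$$
We claim that, for some $N$, every strong solution for $g^N$ satisfies $\|u(T)\|\le\frac12\|u_0\|$.

If not, there are solutions $u^N$ for the laws $g^N$ with $\|u^N(T)\|>\frac12R_N$, where $R_N=\|u^N(0)\|>0$. By \eqref{E2}, $\frac14R_N^2\le e^{-2\zeta_0T}R_N^2+Ce^{-2N}$, so $R_N\to0$. Along a subsequence, $\mathbf k(N^{-1}\log R_N)$ tends to a point $(a,b)$ of the path. Moreover,
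$$\Big|\frac{g^N(R_Ns)}{R_N}-\mathbf k(N^{-1}\log R_N)\,s\Big|\le\frac CN\big|s\log|s|\big|+CR_N^{2\delta}|s|^{2\delta+1},$$
which tends to zero locally uniformly. Lemma \ref{lin} and \eqref{avg} now give $\limsup\|u^N(T)\|^2/R_N^2<\frac14$ along a further subsequence. This contradiction proves the claim.

Fix such an $N$; it does not depend on $\zeta$. By \eqref{E1}, $y=\|u\|^2$ satisfies $y'\le Cy-cy^{1+\delta}$. So $\|u(T)\|$ is bounded independently of $u_0$. Let $R$ be the radius from Step 3. By the claim, there is a time $T_1$, independent of $u_0$, with $\|u(T_1)\|\le\min(R,\|u_0\|)$. Using \eqref{E1} before $T_1$ and Step 3 afterwards gives \eqref{rate} for all data. This proves (ii).

\textbf{Step 5:} \emph{Nondecreasing laws.}
The law $g^0$ is nondecreasing and has gains $(0,\eta/\mu)$. Given $\zeta<\beta\gamma+\Lambda_1$, Lemma \ref{zeros}(d) gives $\beta\gamma+\mu Z(\rho,\eta/\mu)>\zeta$ for large $\eta$. The argument of Step 3 then gives the local rate $\zeta$. Under \eqref{visc} and for large $\eta$, inequality \eqref{E2} holds for $g^0$ without its last term. The last paragraph of Step 4 then makes the rate global. This proves (iii). \qed

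\section{Numerical Values and Comparisons}\label{sec4}
For $\rho=0$, an approximate evaluation of the Wronskian gives
$$z_1\approx75.9,\qquad z_*\approx280,\qquad z_2\approx486,\qquad(a_*,b_*)\approx(-8.7,\,44).$$
The ratio $z_*/z_1$ is then about $3.7$. These values are illustrative and are not used in any proof.

\begin{remark}
For $\mu=0$ only the condition $u_x(1,t)=-g_1(u(1,t))$ remains at $x=1$. The first eigenvalue of $-\nu\partial_x^2$ is then a Robin eigenvalue, which is below $\pi^2\nu$ for every gain. For every $\mu>0$ we have $\Lambda_*>2\pi^2\nu$. So the optimal linearized rate is discontinuous at $\mu=0$.
\end{remark}

\begin{remark}
It is observed numerically in \cite{MS} that the laws (1.3)--(1.4) there are faster than the laws (1.7)--(1.8). For the linearized problems with a common $\eta$, this holds for all parameters.

With $a=\eta/\nu$, the two pairs of gains are $(a,\delta a^2)$ and $(0,\rho a)$. Their characteristic functions differ by $a(K_1+\delta aK_0)$. By the proof of Lemma \ref{zeros}(d), it suffices to show that $K_1+aK_0>0$ at the first zero $z\in(0,z_1)$ of $K_2+\rho(K_1+aK_0)$. Otherwise $K>0$, $K'<0$ and $K''\ge0$ at $y=1$. Since $(e^{\rho y}K'')'=-ze^{\rho y}K$, these signs persist as $y$ decreases, which contradicts $K(0)=0$.
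\end{remark}

\appendix
\section{Some Spectral Inequalities}\label{app}
\begin{proof}[Proof of Lemma \ref{spec}]
\textbf{Step 1:} \emph{Real zeros.}
For $z\le0$, the identity $(e^{\rho y}K'')'=|z|e^{\rho y}K$ shows that $K_0(z)>0$. For $z>0$, define $\sigma>0$ by $z=2\sigma(\rho+2\sigma)^2$, and put
$$\omega=\sqrt{3\sigma^2+2\rho\sigma},\qquad d=\rho+3\sigma=\sqrt{\rho^2+3\omega^2},\qquad R=\sqrt{d^2+\omega^2}.$$
Let $\psi=\arctan(\omega/d)\in(0,\pi/6]$ and $\varphi=\omega-\psi$. The characteristic roots are $\sigma\pm i\omega$ and $\sigma-d$, and
$$K=\frac{e^{\sigma y}}{\omega R}\,\Gamma,\qquad\Gamma=\sin(\omega y-\psi)+e^{-dy}\sin\psi=R\int_0^ye^{-d\,t}\sin(\omega(y-t))\,\mathrm dt.$$
We use $\omega$ as the parameter, and primes now denote derivatives in $\omega$. With $J=R^2/d$,
$$\sigma'=\frac\omega d,\qquad d'=\frac{3\omega}d\le\sqrt3,\qquad z'=2\omega J,\qquad0\le\psi'=\frac{\rho^2}{dR^2}\le\frac1{4\omega}.$$

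The integral formula shows that $\Gamma|_{y=1}>0$ for $\omega\le\pi$. For $\omega>\pi$ we have $d>\sqrt3\pi$, so
$$e^{-d}<0.0044,\qquad d^2e^{-d}<0.129,\qquad\psi'<0.08.$$
At a zero of $\Gamma|_{y=1}$, therefore, $|\sin\varphi|\le0.0022$. At such a zero,
\begin{gather*}
\Gamma_y=\omega(\cos\varphi-e^{-d}\cos\psi),\qquad\Gamma_{yy}=\omega Re^{-d},\\
\Gamma_\omega=(1-\psi')\cos\varphi+e^{-d}(\psi'\cos\psi-d'\sin\psi).
\end{gather*}
The last bracket has modulus at most $1$, so $\Gamma_\omega$ has the sign of $\cos\varphi$. At $\varphi=(m\pm\frac12)\pi$, the function $\Gamma|_{y=1}$ has the sign of $\sin\varphi$. Hence each interval $|\varphi-m\pi|<\pi/2$, $m\ge1$, contains exactly one zero $\omega_m$. It is simple, and there are no other real zeros. Writing a subscript $m$ for values at $\omega_m$, we have
\begin{equation}\label{phase}
|\varphi_m-m\pi|\le0.0023.
\end{equation}

\textbf{Step 2:} \emph{Growth and nonreal zeros.}
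Let $z=k^3$ with $|\arg k|\le\pi/3$ and $|k|$ large. The characteristic roots are $s_j=k\epsilon_j-\rho/3+O(1/|k|)$, where $\epsilon_j^3=-1$, and
$$K_i=\sum_j\frac{s_j^ie^{s_j}}{3s_j^2+2\rho s_j}.$$
Put $M=\exp(\frac12\operatorname{Re}k+\frac{\sqrt3}2|\operatorname{Im}k|)$. Uniformly for bounded $\rho$, we get $K_i=O(|k|^{i-2}M)$ and
$$3k^2e^{\rho/3}K_0=-2e^{k/2}\cos\Big(\frac{\sqrt3}2k+\frac\pi3\Big)+O(M/|k|).$$
When $|k|=\frac2{\sqrt3}(n\pi-\frac\pi3)$ with $n$ large, the argument of the cosine is at distance at least $\pi/2$ from its zeros. So $|K_0|\ge cM/|k|^2$ on the corresponding circles in the $z$-plane. This proves the bound on $K_i/K_0$.

As $\rho$ varies in a bounded interval, the number of zeros inside such a circle is constant. So is the number of real zeros, because they are simple. For $\rho=0$,
$$K_0(z)=\sum_{n\ge0}\frac{(-z)^n}{(3n+2)!}=\frac12\sum_{n\ge0}\frac{(-z/27)^n}{n!\,(4/3)_n(5/3)_n}.$$
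By Laguerre's theorem \cite[Chapter VIII]{Le}, dividing the $n$th Taylor coefficient by the rising factorial $(c)_n$, $c>0$, preserves the class of locally uniform limits of real polynomials with only real zeros. Applied twice to $e^{-z/27}$, it shows that this function has only real zeros. Hence $K_0$ has only real zeros for every $\rho\ge0$.

\textbf{Step 3:} \emph{The numbers $r_m$ and $\tau_m$.}
At $\omega_m$ we have $r_m=z'\Gamma_y/\Gamma_\omega$ and $\tau_m=2\sigma+\Gamma_{yy}/\Gamma_y$. Step 1 and $R\le2d/\sqrt3$ give
\begin{equation}\label{rt}
0.99\le\frac{r_m}{2\omega_m^2J_m}\le1.1,\qquad|\tau_m-2\sigma_m|\le\frac{0.15}{d_m}.
\end{equation}
Since $2\sigma=2\omega^2/(d+\rho)\ge\omega^2/d$, we get $\tau_1>0$. The growth rates in the lemma follow from \eqref{phase} and \eqref{rt}.

As $\psi$ is nondecreasing, \eqref{phase} gives $\omega_{m+1}-\omega_m\ge3.136$. As $\sigma'=\tan\psi$ is nondecreasing, $2(\sigma_{m+1}-\sigma_m)\ge19/d_m$. Hence, for $m<n$,
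\begin{equation}\label{tau}
0.98\le\frac{\tau_n-\tau_m}{\frac23(d_n-d_m)}\le1.02.
\end{equation}
In particular $\tau_m$ is strictly increasing.

\textbf{Step 4:} \emph{The first three modes.}
By \eqref{phase}, $\omega_1\le3.668$ and $\omega_2\le6.81$. The function $\psi$ is concave and positive, so $\varphi/\omega$ is nondecreasing and $\omega_{m+1}/\omega_m\le\varphi_{m+1}/\varphi_m$. Thus
$$1.85\le\omega_2/\omega_1\le2.003,\qquad1.46\le\omega_3/\omega_2\le1.501.$$
Put
$$U=\frac{\omega_3^2-\omega_2^2}{\omega_2^2-\omega_1^2}\ge\frac{1.46^2-1}{1-2.003^{-2}}>\frac32,\qquad G=\frac{z_3-z_2}{z_2-z_1}.$$
The function $J/d=1/\cos^2\psi$ is nondecreasing, and $J/\omega=2/\sin2\psi$ is nonincreasing. The derivatives of $z$ with respect to $\omega^2$ and $\omega^3$ are $J$ and $2J/(3\omega)$. Therefore
$$U\le G\le U\frac{J_3}{J_1},\qquad G\le\frac{\omega_3^3-\omega_2^3}{\omega_2^3-\omega_1^3}\le\frac{1.501^3-1}{1-1.85^{-3}}<2.83.$$
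This proves \eqref{I1}.

Since $d^2=\rho^2+3\omega^2$ and $d/\omega$ is nonincreasing,
$$\frac{d_3-d_1}{d_3-d_2}=\Big(1+\frac1U\Big)\frac{d_3+d_2}{d_3+d_1}\le\frac53\,\frac{d_2}{d_1},\qquad\frac{d_2-d_1}{d_3-d_2}=\frac{d_2+d_3}{U(d_1+d_2)}\le\frac{2.003}U.$$
By \eqref{rt}, $r_n/r_1\ge0.9\,(\omega_n/\omega_1)^2J_n/J_1$. Using \eqref{tau}, we obtain
\begin{gather*}
\frac{w_{13}}{w_{23}}\le1.05\Big(\frac53\Big)^2\frac{d_2}{d_1}<3\,\frac{d_2}{d_1}<0.9\cdot1.85^2\,\frac{J_2}{J_1}\le\frac{r_2}{r_1},\\
G^2\,\frac{\tau_2-\tau_1}{\tau_3-\tau_2}\le2.83\cdot1.05\cdot2.003\,\frac{J_3}{J_1}<6\,\frac{J_3}{J_1}<0.9\,(1.85\cdot1.46)^2\,\frac{J_3}{J_1}\le\frac{r_3}{r_1}.
\end{gather*}
These are \eqref{I2} and \eqref{I3}.

\textbf{Step 5:} \emph{The remaining bounds.}
We have $z=(\sigma^2+\omega^2)(\rho+2\sigma)$ and $0<\sigma\le\omega/\sqrt3$. With $\omega_1>\pi$ and $\omega_2\le6.81$, this gives $z_1>\pi^2\rho$ and $z_2<62\rho+487$.

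Let $c=\rho/d\in[0,1)$. A direct calculation gives
$$\frac{\omega z'}z=3-\frac{3c^2}{2+c}\in[3-c,\,3].$$
By \eqref{rt}, it follows that $1.98z_m\le r_m\le3.3z_m$. Next, $\tan^2\psi=(1-c^2)/3$, so
$$\psi-\omega\psi'\le\Big(1-\frac{\rho^2}{R^2}\Big)\tan\psi=4\sin^2\psi\tan\psi\le\frac4{3\sqrt3}(1-c^2)\le1.54(1-c).$$
For $\varphi\ge3.1$ this gives
$$\frac{2\omega\varphi'}\varphi=2+\frac{2(\psi-\omega\psi')}\varphi\le3-c\le\frac{\omega z'}z.$$
Thus $z/\varphi^2$ is nondecreasing in this range. By \eqref{phase}, $z_m/z_1\ge0.99m^2$, and in particular $z_2>2z_1$.

Finally, $r_m/r_1\le\frac53z_m/z_1$, and $y/(y-2)^3$ decreases for $y>2$. Hence
$$\frac{z_1^3}{r_1}\sum_{m\ge2}\frac{r_m}{(z_m-2z_1)^3}\le\frac53\sum_{m\ge2}\frac{0.99m^2}{(0.99m^2-2)^3}\le\frac53\Big(0.526+\sum_{m\ge3}\frac{2.2}{m^4}\Big)<1,$$
which is \eqref{I4}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} A. Balogh and M. Krstic, Boundary control of the Korteweg-de Vries-Burgers equation: further results on stabilization and well-posedness, with numerical demonstration, \emph{IEEE Trans. Automat. Control} 45 (2000), 1739--1745.
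\bibitem{Ba} V. Barbu, \emph{Nonlinear Differential Equations of Monotone Types in Banach Spaces}, Springer, 2010.
\bibitem{BGMO} V. D. Blondel, M. G\"urb\"uzbalaban, A. Megretski and M. L. Overton, Explicit solutions for root optimization of a polynomial family with one affine constraint, \emph{IEEE Trans. Automat. Control} 57 (2012), 3078--3089.
\bibitem{BMN} I. Boussaada, G. Mazanti and S.-I. Niculescu, The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations, arXiv:2107.11363.
\bibitem{CC} E. Cerpa and J.-M. Coron, Rapid stabilization for a Korteweg-de Vries equation from the left Dirichlet boundary condition, \emph{IEEE Trans. Automat. Control} 58 (2013), 1688--1695.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{Ka} T. Kato, On the Cauchy problem for the (generalized) Korteweg-de Vries equation, \emph{Adv. Math. Suppl. Stud.} 8 (1983), 93--128.
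\bibitem{Le} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, Amer. Math. Soc., 1980.
\bibitem{LK} W.-J. Liu and M. Krstic, Global boundary stabilization of the Korteweg-de Vries-Burgers equation, \emph{Comput. Appl. Math.} 21 (2002), 315--354.
\bibitem{LS} H. Lundmark and J. Szmigielski, Degasperis-Procesi peakons and the discrete cubic string, \emph{Int. Math. Res. Pap.} (2005), 53--116.
\bibitem{MS} M. T. Mohan and S. L. Raghudev Ram Singh, Boundary control of generalized Korteweg-de Vries-Burgers-Huxley equation: well-posedness, stabilization and numerical studies, arXiv:2402.02776.
\bibitem{RS} W. J. Rugh and J. S. Shamma, Research on gain scheduling, \emph{Automatica} 36 (2000), 1401--1425.
\bibitem{Si} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.
\bibitem{SMK} A. Smyshlyaev, T. Meurer and M. Krstic, Further results on stabilization of shock-like equilibria of the viscous Burgers PDE, \emph{IEEE Trans. Automat. Control} 55 (2010), 1942--1946.
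\end{thebibliography}

\end{document}
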